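# Interference Relay Channels with an Oblivious Relay: Rate Regions to Within a Constant Gap for Gaussian Codebooks and Single-User Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two single-antenna Gaussian links that share a full-duplex in-band relay. The sources use i.i.d. Gaussian codebooks of fixed power, the relay knows neither codebook, and each receiver knows only its own. Amplify-and-forward and estimate-and-forward both obey these rules, and we ask how much any relay obeying them can achieve. For all complex channel gains, we determine the rate region to within 17 bits per user when the relay has unlimited look-ahead, and to within 13 bits when it is strictly causal. Both approximations are explicit pentagons. The first is attained by time-sharing at most four maps from the current received sample to the current transmitted sample. In this model, memory, block compression and look-ahead are therefore together worth at most 17 bits per user. The second is attained with two resolution levels, a hash, and a correction for the relay's own interference. Examples show that scalar amplify-and-forward and single-level and bi-level estimate-and-forward can all lose an unbounded number of bits.

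## I. INTRODUCTION

A relay placed in an unlicensed band cannot be expected to know the codes of the devices it serves, and these devices usually do not know each other's codes. For the interference relay channel (IRC) of [2], Djeumou, Belmega and Lasaulce [1] studied three protocols suited to this situation. The first is zero-delay scalar amplify-and-forward (ZDSAF), whose gain they optimized. The other two are estimate-and-forward (EF) protocols, with one resolution level or with one level per receiver. Their comparison found that the best protocol depends on the geometry of the network.

This suggests a question. Suppose the zero-delay scalar relay is optimized over all functions, and not only over its gain. Does it still need competition from block compression, and how many resolution levels does a relay need if it cannot act without delay? An answer requires an outer bound that covers every relay of this kind.

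A relay without codebook knowledge is called oblivious [3]. Simeone, Erkip and Shamai [4] found the capacity region of the IRC with an oblivious relay and single-user decoders when the relay has a separate digital link to each receiver. Tian and Yener [5] treated the same links with interference-aware decoders under strong interference. With separate links, the two receivers can be served independently. In band they cannot, because what is sent to one of them disturbs the other. Constant-gap results for the unrestricted capacity are known for a shared out-of-band relay in a weak-relay regime [6], [7], and for an in-band relay that hears only one source [8]. Noisy network coding [9] and its layered version [10] give in-band inner bounds.

For relays without delay [11], nonlinear maps were studied on a single link in [12], and linear maps for interfering links in [13]. Degrees of freedom with structured transmit signals were studied in [14], [15]. To our knowledge, no approximation valid for all gains was known for the in-band oblivious IRC, with or without delay.

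We make four contributions, all for fixed-power Gaussian codebooks and single-user decoding:

1) We derive an outer bound for all oblivious relays (Sec. III).
2) We show that zero-delay scalar maps approach this bound even when it allows unlimited look-ahead (Sec. IV).
3) We give a two-level protocol that approaches the bound for strictly causal relays (Sec. V).
4) We show that the protocols of [1] can be arbitrarily far from optimal (Sec. VI).

These results do not concern the unrestricted capacity of the IRC, which structured or known codebooks can make larger. The constants have not been optimized and are informative mainly at high signal-to-noise ratio.

## II. SYSTEM MODEL AND MAIN NOTATIONS

Source $\mathcal S_i$ sends a private message to destination $\mathcal D_i$. Throughout, $\{i,j\}=\{1,2\}$. After absorbing powers and noise levels into the complex gains, the channel is

$$
Y_i=h_{ii}X_i+h_{ji}X_j+h_{ri}X_r+Z_i,\qquad Y_r=h_{1r}X_1+h_{2r}X_2+Z_r. \tag{1}
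$$

The variables $X_1,X_2,Z_1,Z_2,Z_r$ are independent $\mathcal{CN}(0,1)$ and are i.i.d. over time.

*Definition 2.1:* A *protocol* of length $n$ is a map $X_r^n=f(Y_r^n,Q)$ with $\sum_t\mathbb E|X_{r,t}|^2\le n$. The variable $Q$ is independent of the source inputs and the noises, and is known to the destinations. The protocol is *delayed* if $X_{r,t}$ depends only on $(Y_r^{t-1},Q)$. It is *zero-delay scalar* if $n=1$. It achieves the nonnegative pairs with

$$
R_i\le \tfrac1n I(X_i^n;Y_i^n\mid Q),\qquad i=1,2. \tag{2}
$$

We write $\mathcal R^{(0)}$ for the closure of the set of pairs achieved by all protocols, and $\mathcal R^{(1)}$ for the corresponding set for delayed protocols.

By the usual random coding and Fano arguments, these are the regions of reliable rates when the codebooks are drawn i.i.d. Gaussian and codebook $i$ is revealed only to $\mathcal S_i$ and $\mathcal D_i$. This is the model of [4] with the input law fixed.

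*The relay as a channel input.* Put

$$
\sigma_r^2=1+|h_{1r}|^2+|h_{2r}|^2,\quad U=X_r,\quad V=Y_r/\sigma_r,\quad W=(U,V)^T,\quad O_i=(X_i,Y_i).
$$

Let $S_i=Y_i-h_{ri}U$, and write $(X_i,S_i)$ as its conditional mean given $V$ plus a residual. The residual sequence is i.i.d. Gaussian and independent of $(W^n,Q)$. Under every protocol, $O_i$ is therefore the output of one fixed memoryless Gaussian channel with input $W$.

In particular, $Y_i/\sqrt{\nu_i}$ equals $a_i^\dagger W$ plus unit noise. Here, for $w=(u,v)^T$,

$$
a_i^\dagger w=\frac{h_{ri}u+\kappa_iv}{\sqrt{\nu_i}},\qquad \kappa_i=\frac{h_{ii}h_{ir}^*+h_{ji}h_{jr}^*}{\sigma_r},\qquad \nu_i=1+|h_{ii}|^2+|h_{ji}|^2-|\kappa_i|^2 .
$$

After its noise is whitened, the channel $W\to O_i$ has a gain matrix whose Gram matrix we call $B_i$. Evaluating the exponent of the joint Gaussian density at $X_i=Y_i=0$ gives

$$
w^\dagger(I+B_i)w=|u|^2+\frac{|h_{ri}u|^2+|\sigma_rv|^2+|h_{jr}h_{ri}u+h_{ji}\sigma_rv|^2}{1+|h_{jr}|^2+|h_{ji}|^2}. \tag{3}
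$$

*Specific notations.* Logarithms are in base 2, $C(x)=\log(1+x)$ and $x^+=\max(x,0)$. The subscript $G$ refers to the *reference law*, under which $W\sim\mathcal{CN}(0,I)$ and the channels $W\to O_1$ and $W\to O_2$ have independent noises. Let $O_3=(O_1,O_2)$ and $B_3=B_1+B_2$. Under the reference law, $\Sigma_k=(I+B_k)^{-1}$ is the covariance of $W$ given $O_k$, for $k=1,2,3$. Define

$$
\begin{aligned}
\bar R_i&=I(X_i;S_i,V)=\log\frac{\sigma_r^2\nu_i}{1+|h_{jr}|^2+|h_{ji}|^2},\\
F_i&=I_G(W;Y_i)=C(\|a_i\|^2), & \delta_i&=I_G(W;Y_i\mid O_j)=C(a_i^\dagger\Sigma_ja_i),\\
E_k^{(0)}&=I_G(V;O_k)=-\log[\Sigma_k]_{vv}, & E_k^{(1)}&=I_G(V;O_k\mid U)=C([B_k]_{vv}).
\end{aligned}
$$

Finally, $E_0^{(d)}=\min\{E_1^{(d)},E_2^{(d)}\}$ for $d\in\{0,1\}$. We drop the superscript when $d$ is fixed.

## III. AN OUTER BOUND FOR ALL OBLIVIOUS PROTOCOLS

The rate $\bar R_i$ is what user $i$ would obtain if $Y_r$ were handed to $\mathcal D_i$. The following identity measures the loss relative to this rate.

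*Lemma 3.1:* If $(U^n,T)-V^n-(X_i^n,S_i^n)$ is a Markov chain, then

$$
I(X_i^n;Y_i^n,T)=n\bar R_i-\big[I(W^n;O_i^n\mid T)-I(W^n;Y_i^n\mid T)\big]. \tag{4}
$$

*Proof:* The left side equals $I(X_i^n;Y_i^n,T,W^n)-I(X_i^n;W^n\mid Y_i^n,T)$. By the Markov chain, the first term is $I(X_i^n;S_i^n,V^n)=n\bar R_i$. The second term is the bracket. ∎

The relay must thus shape the law of $W$, whose second coordinate is imposed, so that $(X_i,Y_i)$ reveals little more about $W$ than $Y_i$ does. Let $\mathcal P^{(d)}$ be the set of real pairs satisfying

$$
R_i\le\bar R_i-(E_i-F_i)^+,\qquad i=1,2, \tag{5}
$$

$$
R_1+R_2\le\bar R_1+\bar R_2-E_3+\min\{F_1+\delta_2,\;F_2+\delta_1,\;F_1+F_2-E_0\}, \tag{6}
$$

with $E_k=E_k^{(d)}$. Its nonnegative part is a possibly degenerate pentagon.

*Theorem 3.2 (Outer bound):* For all channel gains and $d\in\{0,1\}$, if $(R_1,R_2)\in\mathcal R^{(d)}$ then $(R_1-3,R_2-3)\in\mathcal P^{(d)}$.

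The proof is in Appendix A. To read (5), note that $O_i$ reveals about $E_i$ bits of $W$ whatever the relay does, while $Y_i$ can reveal only about $F_i$ bits. The delay enters only through the conditioning on $U$ in $E_k^{(1)}$. A delayed relay cannot use its current transmission to mask its current observation.

The appendices use the losses $\ell_i=\bar R_i-R_i$, in terms of which (5) and (6) read

$$
\ell_i\ge(E_i-F_i)^+,\qquad \ell_1+\ell_2\ge E_3-F_j-\delta_i,\qquad \ell_1+\ell_2\ge E_3+E_0-F_1-F_2, \tag{7}
$$

for both choices of $i$.

## IV. TRANSMISSION RATES FOR ZERO-DELAY SCALAR PROTOCOLS

We now restrict the relay to $X_{r,t}=f_{Q_t}(Y_{r,t})$. This is the ZDSAF architecture of [1] without the requirement of linearity.

*Theorem 4.1 (Zero-delay scalar relaying):* For all channel gains and every $(R_1,R_2)\in\mathcal P^{(0)}$, the pair $((R_1-14)^+,(R_2-14)^+)$ is achieved by a zero-delay scalar protocol in which $Q$ takes at most four values.

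The proof is in Appendix B. Combining it with Theorem 3.2 answers the first question of the introduction.

*Corollary 4.2:* In the model of Definition 2.1, suppose a protocol of any length and with any look-ahead achieves $(R_1,R_2)$. Then time-sharing at most four deterministic maps $\mathbb C\to\mathbb C$ achieves $((R_1-17)^+,(R_2-17)^+)$.

The construction treats the pair formed by the relay's input and output as a single superposition codeword in $\mathbb C^2$. It has a common layer and three further layers with covariances proportional to $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$. The layer shaped by $\Sigma_i$ is nearly invisible in $O_i$, so it costs user $i$ a bounded number of bits. The relay selects a codeword whose second coordinate equals its observation and transmits the first coordinate.

This selection is a form of likelihood encoding [16], and its mixture of analog and digital processing is in the spirit of hybrid coding [17]. At length one, a typical codebook reproduces the law of $V$ only roughly. A fixed probability of failure is unacceptable, since it could cost a fixed fraction of an unbounded rate. We therefore let the observation select the codebook as well, through the strong functional representation lemma of Li and El Gamal [18]. That lemma was applied to oblivious relaying over a digital link in [19]. Its cost is bounded here because we apply it to the *codebook*, which carries fewer than two bits about $V$, rather than to a description of $V$.

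## V. TRANSMISSION RATES FOR DELAYED PROTOCOLS

A delayed relay cannot neutralize the current interference sample. The next theorem shows that, up to a constant gap, two resolution levels suffice for it.

*Theorem 5.1 (Delayed relaying):* For all channel gains and every $(R_1,R_2)\in\mathcal P^{(1)}$, the pair $((R_1-10)^+,(R_2-10)^+)$ belongs to $\mathcal R^{(1)}$. It is achieved using two scalar quantizers followed by random causal mappings.

With Theorem 3.2, this determines $\mathcal R^{(1)}$ to within 13 bits per user. The proof is in Appendix C.

Suppose $E_1\le E_2$, so that user 2 is the one who benefits from the finer resolution. The relay transmits $U_0+U_1$. The protocol differs from the bi-level protocol of [1] in three ways.

1) The coarse description, carried by $U_0$, serves both users. The layer $U_1$ carries the fine description, at a power that costs user 1 a bounded number of bits.
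2) The layer $U_0$ also carries a hash of the fine description. The rate of this hash sets the trade-off between the users.
3) The relay quantizes $V-\theta U_1$ rather than $V$. The layer $U_1$ corrupts the side information of $\mathcal D_1$. The coefficient $\theta$ makes the quantized variable one that $\mathcal D_1$ can still predict from $(X_1,Y_1,U_0)$.

Quantization followed by random mapping comes from [20], hashing from [6], [7], and layered descriptions for the IRC from [10]. The power rule for $U_1$ is analogous to that of [21]. We do not claim that these rates lie outside the general region of [10] with arbitrary auxiliary variables. Our contribution here is an explicit choice, including $\theta$, together with a converse that matches it for all gains.

## VI. COMPARISON OF THE RELAYING PROTOCOLS

We compare the protocols analytically, as $\rho\to\infty$, on the channels

$$
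Y_r=\rho(X_1+X_2)+Z_r,\qquad Y_i=c_i(X_i-X_j)+g_iX_r+Z_i .
$$

Channel A has $c_1=c_2=\rho$ and $g_1=-g_2=\rho^{3/2}$. Channel B has $c_1=\rho^{1/2}$, $g_1=\rho$, $c_2=\rho$ and $g_2=\rho^2$.

In both channels $\kappa_i=0$ and $\nu_i=1+2c_i^2$. Up to constant factors, the form (3) equals

$$
(1+|g_i|^2/\rho^2)|u|^2+|v|^2+|g_iu-c_i(\sigma_r/\rho)v|^2 .
$$

The reciprocal of $[\Sigma_k]_{uu}$ is the minimum of $w^\dagger(I+B_k)w$ over $v$ at $u=1$, and symmetrically for $[\Sigma_k]_{vv}$. This gives the following coefficients of $\log\rho$, with bounded remainders.

| Channel and $d$ | $\bar R_1,\bar R_2$ | $F_1,F_2$ | $\delta_1,\delta_2$ | $E_1,E_2,E_3$ | Largest sum in $\mathcal P^{(d)}$ |
|---|---|---|---|---|---|
| A, $d=0$ | 2, 2 | 1, 1 | 0, 0 | 0, 0, 2 | 3 |
| A, $d=1$ | 2, 2 | 1, 1 | 0, 0 | 2, 2, 2 | 2 |
| B, $d=1$ | 1, 2 | 1, 2 | 0, 1 | 1, 2, 2 | 3 |

*Proposition 6.1:* On channel A, a zero-delay scalar protocol achieves the sum-rate $3\log\rho-O(1)$. Every delayed protocol, and every complex-linear protocol $X_r^n=MY_r^n$ of any length, has sum-rate at most $2\log\rho+O(1)$.

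*Proof:* The table and Theorems 3.2 and 4.1 give everything except the linear case. Put $\tilde M=\rho^{3/2}M$. Then

$$
Y_1^n=\rho(\tilde M+I)X_1^n+\rho(\tilde M-I)X_2^n+\tilde MZ_r^n+Z_1^n .
$$

The noise covariance is $\Gamma=I+\tilde M\tilde M^\dagger$ and the signal covariance is $2\rho^2\Gamma$. Moreover, $(X_2^n,-Y_2^n)$ has the same law as $(X_2^n,Y_1^n)$. Hence $n(R_1+R_2)\le I(X_1^n,X_2^n;Y_1^n)=nC(2\rho^2)$. ∎

*Proposition 6.2:* On channel B, a delayed protocol achieves the sum-rate $3\log\rho-O(1)$. Each of the following has sum-rate at most $2\log\rho+O(1)$:

a) ZDSAF with any complex gain;
b) the single-level and bi-level EF protocols of [1], with Gaussian relay codebooks;
c) noisy network coding with interference treated as noise [9], a Gaussian relay input, and one description $\hat V$ equal to $V$ plus independent Gaussian noise.

*Proof:* The first claim follows from the table and Theorem 5.1.

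a) For gain $a_r$, let $x_i=g_ia_r\rho/c_i$. The signal-to-interference-plus-noise ratio of user $i$ is at most $|x_i+1|^2/|x_i-1|^2$, which is at most 25 unless $|x_i-1|<1/2$. Since $x_2=\sqrt\rho\,x_1$, for $\rho\ge9$ at least one user has rate at most $C(25)$. The other has rate at most $\max_i\bar R_i$, by (4).

b) In both protocols, $\mathcal D_i$ decodes a bin index of some rate $\beta_i$ while treating the sources as noise. Thus $R_i\le I(X_i;S_i)+\beta_i\le1+\beta_i$. With one level, $\beta_1=\beta_2\le\min_iF_i$. With two levels, the indices are separate messages on a scalar Gaussian broadcast channel, so $\beta_1+\beta_2\le\max_iF_i$.

c) Let the description noise have variance $\epsilon$. The rate constraints of the scheme include

$$
\begin{aligned}
R_1&\le I(X_1,U;Y_1)-I(V;\hat V\mid O_1,U)=C(\rho)-C(2^{-E_1}/\epsilon),\\
R_2&\le I(X_2;Y_2,\hat V\mid U)\le1+C(1/\epsilon).
\end{aligned}
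$$

The right sides add up to at most $1+C(\rho)+E_1$. ∎

Multiplying the relay power by $s$ raises each upper bound in these two propositions by at most $2C(s)$. By concavity, time-sharing among the listed protocols does not close either gap, even with unequal relay powers.

## VII. CONCLUSION

For fixed-power Gaussian codebooks and single-user decoding, we have determined the rate region of the two-user IRC with an oblivious relay to within a constant gap, with and without delay. Up to this gap, the zero-delay scalar architecture of [1] is optimal once its amplifier is replaced by suitable nonlinear maps. A delayed relay needs only two resolution levels. Our maps come from a random construction, and finding simple explicit ones with smaller gaps remains open. So do the cases of three or more users and of time-varying source powers.

## APPENDIX A
### PROOF OF THEOREM 3.2

Fix a protocol and a pair satisfying (2). Each rate depends only on the law of $(Q,W^n,O_i^n)$. We may therefore take the noises of the channels $W\to O_1$ and $W\to O_2$ to be independent, as in the reference law.

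For collections $O,O'$ of outputs, write $J(O\mid O')=\frac1nI(W^n;O^n\mid O'^n,Q)$. Lemma 3.1 gives

$$
\ell_i\ge J(X_i\mid Y_i)=J(O_i)-J(Y_i)\ge0 .
$$

**Elementary bounds.** Let $\xi\in\{V,Y_1,Y_2\}$, and estimate $\xi$ from $O$ with the linear estimator that is optimal under the reference law. The error has the form $c^\dagger W$ plus independent noise. The time average of $\mathbb E\|W_t\|^2$ is at most 2, so the average squared error is at most twice its reference value. The Gaussian maximum entropy bound gives

$$
\tfrac1nh(\xi^n\mid O^n,Q)\le h_G(\xi\mid O)+1 .
$$

Consequently,

$$
J(Y_i)\le F_i+1,\qquad J(Y_i\mid O_j)\le\delta_i+1,\qquad J(O_k)\ge\tfrac1nI(V^n;O_k^n\mid Q)\ge E_k^{(0)}-1. \tag{8}
$$

For a delayed protocol, $U_t$ is determined by $(V^{t-1},Q)$, while $V_t$ and the current noises are independent of the past. Hence

$$
h(O_k^n\mid Q)\ge\sum_th(O_{k,t}\mid O_k^{t-1},V^{t-1},Q)=n\,h_G(O_k\mid U),
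$$

which gives $J(O_k)\ge E_k^{(1)}$. In both cases $J(O_k)\ge E_k-1$, and so $\ell_i\ge(E_i-F_i-2)^+$.

**First two sum bounds.** The chain rule gives

$$
J(O_3)=J(Y_j)+J(X_j\mid Y_j)+J(Y_i\mid O_j)+J(X_i\mid O_j,Y_i).
$$

Since $O_1^n$ and $O_2^n$ are independent given $(W^n,Q)$, the last term is at most $J(X_i\mid Y_i)$. With (8), we obtain $\ell_1+\ell_2\ge E_3-F_j-\delta_i-3$.

**Third sum bound.** We claim that

$$
J(O_1)+J(O_2)\ge E_3+E_0-4. \tag{9}
$$

For $d=1$, we have $2^{E_3}=2^{E_1}+2^{E_2}-1$. Thus $J(O_1)+J(O_2)\ge E_1+E_2\ge E_3+E_0-1$.

For $d=0$, conditional independence gives

$$
J(O_1)+J(O_2)=J(O_3)+\tfrac1nI(O_1^n;O_2^n\mid Q).
$$

Put $\eta=2^{-E_0}$, and let $\tilde V$ be $V$ plus independent i.i.d. $\mathcal{CN}(0,2\eta)$ noise. Each $O_i$ gives an estimate of $V$ with average squared error at most $2\eta$. Hence $\frac1nh(\tilde V^n\mid O_i^n,Q)\le\log(4\pi e\eta)$. Also, $\frac1nh(\tilde V^n\mid O_3^n,Q)\ge\log(2\pi e\eta)$. It follows that

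$$
\tfrac1nI(O_1^n;O_2^n\mid Q)\ge\tfrac1nI(\tilde V^n;O_1^n\mid Q)-\tfrac1nI(\tilde V^n;O_1^n\mid O_2^n,Q)\ge\log\frac{1}{4\eta}-1=E_0-3 .
$$

Together with $J(O_3)\ge E_3-1$, this proves (9).

From (8) and (9), $\ell_1+\ell_2\ge E_3+E_0-F_1-F_2-6$. Thus $(\ell_1+3,\ell_2+3)$ satisfies (7). Since $\mathcal P^{(d)}$ is closed, the conclusion extends to all of $\mathcal R^{(d)}$. ∎

## APPENDIX B
### ACHIEVABILITY PROOF OF THEOREM 4.1

**Tools.** If $\xi$ has conditional density $p(\cdot\mid T)$, Jensen's inequality gives

$$
h(\xi\mid T)\ge-\log\mathbb E\int p(x\mid T)^2\,dx. \tag{10}
$$

We also use the following result.

*Lemma B.1 ([18, Theorem 1 and Eq. (1)]):* Let $(V,T)$ take values in Polish spaces, with $I(V;T)<\infty$. There is a variable $Q_1$, independent of $V$, such that $T$ can be represented as a function of $(V,Q_1)$ and

$$
H(T\mid Q_1)\le I(V;T)+\log(I(V;T)+1)+4 .
$$

**Choice of rates.** Let $(\ell_1,\ell_2)$ satisfy (7) with $d=0$. Define

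$$
b_i=\min\{\ell_i+F_i,E_3\},\qquad r_i=E_3-b_i,\qquad r_0=b_1+b_2-E_3 .
$$

Then $E_i\le b_i\le E_3$, and

$$
r_0\ge E_0,\qquad E_i\le r_0+r_j\le\ell_i+F_i,\qquad r_0+r_1+r_2=E_3,\qquad r_j\le\ell_i+\delta_i. \tag{11}
$$

For the first inequality, if some $b_j$ equals $E_3$ then $r_0=b_i\ge E_0$. Otherwise it is the last condition in (7). The second and third relations follow from $r_0+r_j=b_i$. The fourth follows from $r_j=(E_3-F_j-\ell_j)^+$ and the middle condition in (7).

Put $M_0=\lceil12\cdot2^{r_0}\rceil\le13\cdot2^{r_0}$ and $M_i=\lceil2^{r_i}\rceil\le2\cdot2^{r_i}$.

**Codebook generation.** For $k_m\in\{1,\dots,M_m\}$, $m=0,1,2$, draw independently

$$
w_0(k_0)\sim\mathcal{CN}\big(0,I-\tfrac13(\Sigma_1+\Sigma_2+\Sigma_3)\big),\qquad w_i(k_0,k_i)\sim\mathcal{CN}\big(0,\tfrac13\Sigma_i\big).
$$

The first covariance is valid because $\Sigma_k\preceq I$. Call this collection $\mathcal C$. Choose independent uniform indices and an independent $W_3\sim\mathcal{CN}(0,\Sigma_3/3)$, and set

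$$
W=w_0(k_0)+w_1(k_0,k_1)+w_2(k_0,k_2)+W_3. \tag{12}
$$

Averaged over $\mathcal C$, we have $W\sim\mathcal{CN}(0,I)$. So $V$ has the required law and $\mathbb E|U|^2=1$. We first analyze the joint law (12), and then show that the relay can produce it.

Let $\xi$ be $V$ or $Y_i/\sqrt{\nu_i}$. Generate two copies of $\xi$ with the same codebook and independent index triples $k,k'$. Given the indices, their difference is Gaussian. Its variance is $2s(k,k')$, where $s(k,k')$ is the variance contributed to $\xi$ by the unshared codewords, $W_3$ and the channel noise. The expectation in (10) is the density of this difference at zero. Hence

$$
h(\xi\mid\mathcal C)\ge\log(\pi e)-\log\Big(\frac e2\,\mathbb E\frac1{s(k,k')}\Big). \tag{13}
$$

**The codebook carries little information about $V$.** For $\xi=V$, the possible cases are as follows.

| Indices | Probability at most | $s$ at least |
|---|---|---|
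| $k_0\ne k_0'$ | $1$ | $1$ |
| only $k_0$ agrees | $1/M_0$ | $2^{-E_0}/3$ |
| only $k_0,k_j$ agree (two cases) | $1/(M_0M_j)$ | $2^{-E_i}/3$ |
| all agree | $1/(M_0M_1M_2)$ | $2^{-E_3}/3$ |

By (11), each of the last four cases contributes at most $1/4$ to $\mathbb E(1/s)$. Thus $\mathbb E(1/s)\le2$, and (13) yields

$$
I(V;\mathcal C)\le\log e. \tag{14}
$$

**The loss of user $i$.** Reveal $(k_0,k_j)$. The remaining part of $W$ has covariance $(\Sigma_i+\Sigma_3)/3\preceq\frac23\Sigma_i$. The eigenvalues of $B_i\Sigma_i$ are less than 1, so

$$
I(W;O_i\mid\mathcal C)\le\log(M_0M_j)+\log\det\big(I+\tfrac23B_i\Sigma_i\big)\le\log(M_0M_j)+2\log\tfrac53 .
$$

Now take $\xi=Y_i/\sqrt{\nu_i}$ in (13). If $k_0\ne k_0'$, then $s=2^{F_i}$. If $k_0=k_0'$ and $k_j\ne k_j'$, then $s\ge1+a_i^\dagger\Sigma_ja_i/3\ge2^{\delta_i}/3$. Otherwise $s\ge1$. Therefore

$$
I(W;Y_i\mid\mathcal C)\ge-\log\frac e2-\log\Big(2^{-F_i}+\frac{3\cdot2^{-\delta_i}}{M_0}+\frac1{M_0M_j}\Big).
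$$

By (11) and $\ell_i\ge0$,

$$
M_0M_j2^{-F_i}+3M_j2^{-\delta_i}+1\le(26+6+1)\,2^{\ell_i}.
$$

Since $2\log\frac53+\log\frac e2+\log33<7$, Lemma 3.1 with $T=\mathcal C$ gives

$$
I(X_i;Y_i,\mathcal C)\ge R_i-7. \tag{15}
$$

**Relaying procedure.** Apply Lemma B.1 to $(V,\mathcal C)$. By (14),

$$
H(\mathcal C\mid Q_1)\le\log e+\log(1+\log e)+4<7 .
$$

On observing $V$, the relay computes $\mathcal C$ from $(V,Q_1)$. It then uses an independent uniform variable $Q_2$ to draw $U$ from its conditional law given $(V,\mathcal C)$ under (12). We take $Q=(Q_1,Q_2)$ independent of the sources and noises.

This is a zero-delay scalar protocol. Under it, $(\mathcal C,W)$ has exactly the law (12), and the Markov chain required by Lemma 3.1 holds. By (15),

$$
I(X_i;Y_i\mid Q)\ge I(X_i;Y_i,Q_1)\ge I(X_i;Y_i,\mathcal C)-H(\mathcal C\mid Q_1)\ge R_i-14 .
$$

Each value of $Q$ defines a deterministic map, and hence a point of $\mathbb R^3$ consisting of two mutual informations and a power. The mean of this point lies in the convex hull of its range. By Carathéodory's theorem, four values of $Q$ reproduce that mean. ∎

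## APPENDIX C
### ACHIEVABILITY PROOF OF THEOREM 5.1

Let $(\ell_1,\ell_2)$ satisfy (7) with $d=1$, and assume $E_1\le E_2$ without loss of generality. We use the notation $J$ of Appendix A. Put

$$
\tau_i=2^{-E_i},\qquad p=[\Sigma_1]_{uu}\in(0,1],\qquad \theta=[\Sigma_1]_{vu}/p .
$$

Taking a Schur complement gives

$$
w^\dagger\Sigma_1^{-1}w=\frac{|u|^2}p+\frac{|v-\theta u|^2}{\tau_1},\qquad\det\Sigma_1=p\tau_1,\qquad|\theta|^2p+\tau_1=[\Sigma_1]_{vv}\le1. \tag{16}
$$

Let $b=\min\{\ell_1+F_1,E_2\}$, so that $E_1\le b\le E_2$. Let $N=\lceil2^{b-E_1}\rceil$, so that $b\le E_1+\log N\le b+1$.

**Codebook generation.** Fix two square grids in $\mathbb C$, a coarse one of side $\sqrt{\tau_1}$ and a fine one of side $\sqrt{\tau_2}$. The variable $Q$ consists of tables $\varphi_t,\chi_t,\psi_t$ for $1\le t\le n$, with all entries independent. Their entries are respectively $\mathcal{CN}(0,p)$, $\mathcal{CN}(0,1-p)$ and uniform on $\{1,\dots,N\}$.

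**Relaying procedure.** At time $t$, the relay computes

$$
U_{1,t}=\varphi_t(L^{t-1}),\qquad A_t=\psi_t(L^{t-1}),\qquad U_{0,t}=\chi_t(K^{t-1},A^{t-1}),
$$

and sends $U_t=U_{0,t}+U_{1,t}$. It then observes $V_t$ and forms $G_t=V_t-\theta U_{1,t}$. The centers of the coarse and fine cells containing $G_t$ are $K_t$ and $\tilde K_t$, and $L_t=(K_t,\tilde K_t)$. This protocol is delayed and has unit power.

**Upper bounds on $J(O_i)$.** By (16), $\mathbb E|G_t|^2\le2-\tau_1\le2-\tau_2$. For the grid of side $\sqrt\tau$, where $\tau\in\{\tau_1,\tau_2\}$, the selected center has second moment at most

$$
\big(\sqrt{2-\tau}+\sqrt{\tau/2}\big)^2\le3 .
$$

Adding an independent uniform point of the centered cell raises this moment by $\tau/6\le1/6$. By the maximum entropy bound, the entropy of the center is at most $\log(19\pi e/(6\tau))<\log(1/\tau)+4.8$. A fine cell meets at most four coarse cells, so

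$$
H(K_t)\le E_1+4.8,\qquad H(L_t)\le E_2+6.8 .
$$

Given $(K^n,A^n,Q)$, the vector $(U_{0,t},K_t)^T$ is known. The remainder of $W_t$ is

$$
D_t=(U_{1,t},\ \theta U_{1,t}+G_t-K_t)^T .
$$

By (16), $\mathbb E D_t^\dagger B_1D_t\le\mathbb ED_t^\dagger\Sigma_1^{-1}D_t\le3/2$. The inequality of arithmetic and geometric means gives $\log\det(I+B_1\mathbb ED_tD_t^\dagger)\le2\log\frac74$. Hence

$$
J(O_1)\le E_1+4.8+\log N+2\log\tfrac74\le b+7.5. \tag{17}
$$

Given $(L^n,Q)$, the input $U_t$ is known, and $V_t$ is known up to a squared error of at most $\tau_2/2$. Since $\tau_2[B_2]_{vv}\le1$,

$$
J(O_2)\le E_2+6.8+\log\tfrac32\le E_2+7.5. \tag{18}
$$

**Lower bounds on $J(Y_i)$.** Run a second copy of the relay, marked by primes, with the same tables and an independent observation sequence. Applying (10) to $Y_i^n/\sqrt{\nu_i}$ gives

$$
J(Y_i)\ge-\log\frac e2-\frac1n\log\mathbb E\prod_{t=1}^n\omega_t,\qquad\omega_t=\exp\Big(-\tfrac12|a_i^\dagger(W_t-W_t')|^2\Big)\le1. \tag{19}
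$$

Before time $t$, the two runs are in one of three states:

- State I: their histories $L^{t-1}$ agree.
- State II: those histories differ, but their histories $(K^{t-1},A^{t-1})$ agree.
- State III: their histories $(K^{t-1},A^{t-1})$ differ.

Given $Q$, the history $L^{t-1}$ determines $(K^{t-1},A^{t-1})$. The three states are therefore disjoint, and the state never decreases. The tables at time $t$ are independent of the past. For each state, we bound the conditional expectation, given the past, of $\omega_t$ times the indicator of remaining in that state.

In state I, $U_{1,t}=U_{1,t}'$. The density of $V_t'$ is at most $1/\pi$, so the fine cells coincide with probability at most $\tau_2/\pi$. This is the bound for state I.

In state II, $U_{0,t}=U_{0,t}'$, while the entries read from $\varphi_t$ and $\psi_t$ are independent. Thus $w=(u,v)^T=(W_t-W_t')/\sqrt2$ has law $\mathcal{CN}(0,\operatorname{diag}(p,1))$. Remaining in state II requires $A_t=A_t'$, an independent event of probability $1/N$. It also requires $K_t=K_t'$, which implies $|v-\theta u|^2\le\tau_1$. The indicator of this last event is at most $\exp(1-|v-\theta u|^2/\tau_1)$. Dropping the factor $e^{-|v|^2}$ from the density and using (16), we obtain the bound

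$$
\frac{e}{N\pi^2p}\int_{\mathbb C^2}e^{-w^\dagger(\Sigma_1^{-1}+a_ia_i^\dagger)w}\,dw=\frac{e\,\tau_1}{N(1+a_i^\dagger\Sigma_1a_i)}\le\frac{e\,2^{-b}}{1+a_i^\dagger\Sigma_1a_i}.
$$

In state III, $W_t$ and $W_t'$ are independent $\mathcal{CN}(0,I)$, and the expectation equals $2^{-F_i}$.

Define $m_1=\min\{b,F_1\}$ and $m_2=\min\{E_2,\,b+\delta_2,\,F_2\}$. Since $b\le E_2$, all three bounds are at most $\lambda_i=\min\{1,e2^{-m_i}\}$. There are at most $(n+1)^2$ possible state sequences, and each has at most two changes of state. A step with a change contributes a factor of at most 1. Therefore

$$
\mathbb E\prod_t\omega_t\le(n+1)^2\lambda_i^{\,n-2}.
$$

Since $\log(e^2/2)<2$, (19) gives $J(Y_i)\ge m_i-2$ for all large $n$.

**Conclusion.** Combining this with (17) and (18),

$$
\begin{aligned}
J(O_1)-J(Y_1)&\le(b-F_1)^++9.5,\\
J(O_2)-J(Y_2)&\le\max\{0,\ E_2-F_2,\ E_2-b-\delta_2\}+9.5 .
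\end{aligned}
$$

The definition of $b$ gives $(b-F_1)^+\le\ell_1$, and (7) gives $(E_2-F_2)^+\le\ell_2$. If $b=E_2$, the remaining term is nonpositive. Otherwise $b=\ell_1+F_1$, and (7) gives

$$
E_2-b-\delta_2\le E_3-F_1-\delta_2-\ell_1\le\ell_2 .
$$

By Lemma 3.1, $\frac1nI(X_i^n;Y_i^n\mid Q)\ge R_i-9.5$ for both users. ∎

## REFERENCES

[1] B. Djeumou, E. V. Belmega and S. Lasaulce, "Interference relay channels – Part I: Transmission rates," arXiv:0904.2585, 2009.

[2] O. Sahin and E. Erkip, "Achievable rates for the Gaussian interference relay channel," *Proc. IEEE GLOBECOM*, 2007.

[3] A. Sanderovich, S. Shamai, Y. Steinberg and G. Kramer, "Communication via decentralized processing," *IEEE Trans. Inf. Theory*, 2008.

[4] O. Simeone, E. Erkip and S. Shamai, "On codebook information for interference relay channels with out-of-band relaying," *IEEE Trans. Inf. Theory*, 2011.

[5] Y. Tian and A. Yener, "Relaying for multiuser networks in the absence of codebook information," arXiv:1201.1941.

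[6] P. Razaghi, S.-N. Hong, L. Zhou, W. Yu and G. Caire, "Two birds and one stone: Gaussian interference channel with a shared out-of-band relay of limited rate," *IEEE Trans. Inf. Theory*, 2013.

[7] L. Zhou and W. Yu, "Incremental relaying for the Gaussian interference channel with a degraded broadcasting relay," arXiv:1109.5420.

[8] G. Bassi, P. Piantanida and S. Yang, "Capacity bounds for a class of interference relay channels," arXiv:1403.3036.

[9] S. H. Lim, Y.-H. Kim, A. El Gamal and S.-Y. Chung, "Noisy network coding," *IEEE Trans. Inf. Theory*, 2011.

[10] H. T. Do, T. J. Oechtering and M. Skoglund, "Layered coding for the interference channel with a relay," *IEEE Trans. Inf. Theory*, 2014.

[11] A. El Gamal, N. Hassanpour and J. Mammen, "Relay networks with delays," *IEEE Trans. Inf. Theory*, 2007.

[12] M. N. Khormuji and M. Skoglund, "On instantaneous relaying," *IEEE Trans. Inf. Theory*, 2010.

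[13] Z. Ho and E. Jorswieck, "Instantaneous relaying: Optimal strategies and interference neutralization," arXiv:1204.5046.

[14] N. Lee and S. A. Jafar, "Aligned interference neutralization and the degrees of freedom of the 2 user interference channel with instantaneous relay," arXiv:1102.3833.

[15] T. Liu, D. Tuninetti and S.-Y. Chung, "On the DoF region of the two-user interference channel with an instantaneous relay," arXiv:1506.06558.

[16] E. C. Song, P. Cuff and H. V. Poor, "The likelihood encoder for lossy compression," *IEEE Trans. Inf. Theory*, 2016.

[17] P. Minero, S. H. Lim and Y.-H. Kim, "A unified approach to hybrid coding," *IEEE Trans. Inf. Theory*, 2015.

[18] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018; arXiv:1701.02827.

[19] Y. Liu, S. Heidari Advary and C. T. Li, "Nonasymptotic oblivious relaying and variable-length noisy lossy source coding," arXiv:2501.13582.

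[20] A. S. Avestimehr, S. N. Diggavi and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011.

[21] R. H. Etkin, D. N. C. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, 2008.
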